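# A Short Proof of Signal Recovery from Locally Private Random Dot-Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vishwanath and Hehir showed that a debiased spectral embedding recovers the latent positions of a generalized random dot-product graph, uniformly over vertices, under $\varepsilon$-edge local differential privacy. We give a short proof of their theorem. Throughout the range in which their bound is informative, it needs only two elementary matrix lemmas and the inequalities of Weyl and Hoeffding. A separate argument covers weaker signals. The proof also improves their factor $\log n$ to $\sqrt{\log n}$. This matches the minimax lower bound, for which we give a short proof as well.

## 1 Introduction

The edges of a network often record relationships that its members wish to keep private. Under *edge local differential privacy*, each potential edge is randomized before an analyst sees it. The simplest such mechanism, edgeFlip, reverses each edge indicator with a fixed probability. It weakens the signal and adds noise even where the graph was sparse, so one must ask how much can still be learned about individual vertices.

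**Generalized random dot-product graphs.** In a GRDPG [14], each vertex has a position in $\mathbb R^d$. Edge probabilities are indefinite inner products of these positions, multiplied by a sparsity factor $\rho$. Put $\sigma^2=\tanh(\varepsilon/2)$. The main theorem of Vishwanath and Hehir [15, §3.3] says that after edgeFlip, their privacy-adjusted spectral embedding estimates all $n$ positions with error
$$O\Big(\frac{\log n}{\sqrt{n\sigma^4\rho^2}}\Big).\tag{1}$$
They complement this with a lower bound that is smaller by a factor $\sqrt{\log n}$ [15, §3.2].

**Contributions.**

- We prove (1) for the same estimator, with $\sqrt{\log n}$ in place of $\log n$ (Theorem 2). The main difficulty is the dependence between an eigenvector and a row of the noise. Lemma 7 removes it in a few lines.
- We prove the lower bound by reducing every mechanism to edgeFlip and applying Fano's inequality (Theorem 1).
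- For $\varepsilon\le1$ and well-conditioned positions, the two bounds determine the minimax risk up to constants (Corollary 4).

**Related Work.** The proof of (1) in [15] imports a perturbation expansion and its remainder estimates from [14, 3]. That expansion is a matrix series, and it requires row-wise bounds on powers of the noise matrix.

The established alternative is the leave-one-out method [1, 8, 16]. It already yields $\sqrt{\log n}$ factors in signal-plus-noise models with a spectral gap, so the improved logarithm is to be expected. The method builds $n$ auxiliary eigenbases, aligns them, compares them with the sample and population eigenbases, and solves the resulting coupled inequalities.

We keep its basic idea, that a row is independent of the complementary minor. However, we only project onto the leading eigenspace of the minor, and never need to know where that space lies. The auxiliary alignments and comparisons disappear, leaving one scalar inequality for each eigenvector and vertex.

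The closest statement we know is that of Bhardwaj and Vu [6, Theorem 6]. It involves a similar projection, but assumes gaps between individual singular values and their stability under deletion. The identity behind Lemma 7 is classical in random matrix theory (see [10]), and our use of it is a one-vector form of the Davis–Kahan residual argument. Lemma 6 condenses the approximate commutation arguments of [4, 14].

The reduction to randomized response is due to Kairouz, Oh and Viswanath [12]. Appendix D adapts the standard continuity argument for local semicircle laws [5]. Earlier analyses of edgeFlip for block models include [11, 7].

## 2 Background

**Notation.** Fix $p\ge1$, $q\ge0$ and $d=p+q$. Let $J=\operatorname{diag}(I_p,-I_q)$, and let $\mathbb O=O(d)\cap O(p,q)=O(p)\times O(q)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. Constants in $\lesssim$ and $O(\cdot)$ never depend on $n$, $\varepsilon$ or $\rho$. Both $\varepsilon>0$ and $\rho\in(0,1]$ may vary with $n$.

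### 2.1 Local Privacy for Graphs

An *$\varepsilon$-edge LDP mechanism* passes the entries $A_{ij}$, $i<j$, of an adjacency matrix through independent channels. The output laws $Q_0,Q_1$ of each channel on inputs $0,1$ must satisfy $e^{-\varepsilon}Q_0\le Q_1\le e^\varepsilon Q_0$.

The mechanism *edgeFlip* reverses each entry with probability $\pi=1/(e^\varepsilon+1)$. Its output $Z$ is symmetric with zero diagonal. We put
$$\sigma^2=1-2\pi,\qquad t=\sigma^2\rho,\qquad r_n=\sqrt{\frac{\log n}{nt^2}}=\sqrt{\frac{\log n}{n\sigma^4\rho^2}}.$$

### 2.2 GRDPGs and Their Spectral Embeddings

Let $X\in\mathbb R^{n\times d}$ have rows $X_i$, with $\rho XJX^\top\in[0,1]^{n\times n}$. In the GRDPG with positions $X$, the entries $A_{ij}\sim\operatorname{Ber}(\rho X_i^\top JX_j)$, $i<j$, are independent. The flipped entries are therefore independent too, with
$$Z_{ij}\sim\operatorname{Ber}(\pi+tX_i^\top JX_j).\tag{2}$$

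For random positions, the rows are i.i.d. from a fixed, compactly supported law $F$, with $\rho\,x^\top Jy\in[0,1]$ for all $x,y$ in its support. We assume that $\mathbb E X_1X_1^\top$ is invertible, which follows from the full-rank assumption in [15, Appendix B]. Then $\mu=\mathbb E X_1^\top JX_2$ is positive, since the support spans $\mathbb R^d$. The theorem of [15] is stated for $\mu=1$, and its form for general $\mu$ is noted there.

Positions are identifiable only through $XJX^\top$. Let $X^\circ$ be a matrix with orthogonal columns such that $X^\circ JX^{\circ\top}=XJX^\top$. The spectral decomposition $XJX^\top=U\Lambda U^\top$ provides one, namely $U|\Lambda|^{1/2}$, padded with zero columns if necessary. It is unique up to right multiplication by $\mathbb O$. The loss used in [17, 15] is the pseudometric
$$d_{2,\infty}(Y,X)=\min_{O\in\mathbb O}\|Y^\circ-X^\circ O\|_{2,\infty}.$$

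The *leading eigenpairs* of a symmetric matrix are the $d$ whose eigenvalues have largest modulus. We list them by decreasing eigenvalue and break ties by a fixed rule. If they form $\hat\Lambda$ and $\hat U$, the *spectral embedding* is $Y=\hat U|\hat\Lambda|^{1/2}$. Its columns are orthogonal, so we may take $Y^\circ=Y$.

Finally, for $L\ge1$, call $X$ *$L$-regular* if $\|X\|_{2,\infty}^2\le L$ and $X^\top X\succeq(n/L)I_d$.

## 3 Main Results

We state the results here and prove them in Appendices A–D.

### 3.1 The Minimax Lower Bound

Let $\mathcal X=\{X:XJX^\top\in[0,1]^{n\times n}\}$, and let $\mathcal X_L$ consist of its $L$-regular members. Define
$$\mathfrak R_n(\mathcal X_L,\varepsilon)=\inf_{\mathcal A}\inf_{\hat X}\sup_{X\in\mathcal X_L}\mathbb E\,d_{2,\infty}\big(\hat X(\mathcal A(A)),X\big),$$
where $\mathcal A$ ranges over $\varepsilon$-edge LDP mechanisms and $\rho$ is known.

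**Theorem 1.** *There are $c,L_0>0$, depending only on $d$, such that for $L\ge L_0$ and $n\ge\max\{8,d\}$,*
$$\mathfrak R_n(\mathcal X_L,\varepsilon)\ge c\min\{1,\sqrt{\pi+t}\;r_n\}.$$
*In particular, $\mathfrak R_n(\mathcal X_L,\varepsilon)\gtrsim\min\{1,r_n\}$ when $\varepsilon\le1$.*

The lower bound in [15] is stated over the larger class $\mathcal X$. There the risk is at least $1/2$ for every $\varepsilon$, because $0$ and $e_1e_1^\top$ are at distance one and both generate the empty graph. Restricting to $\mathcal X_L$ excludes such degenerate examples. The truncation at $1$ is necessary, since the zero estimator has bounded loss on $\mathcal X_L$, and on $\mathcal X$ when $q=0$.

### 3.2 The Privacy-Adjusted Spectral Embedding

The estimator of [15, Algorithm 1] computes
$$\check A=\sigma^{-2}(Z-\pi\mathbf 1\mathbf 1^\top),\qquad\check\rho=\binom n2^{-1}\sum_{i<j}\check A_{ij},$$
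and the spectral embedding $\check X$ of $\check A$.

**Theorem 2.** *There is a constant $C$, depending only on $(d,L)$ in (i) and on $(F,p,q)$ in (ii), such that the following hold whenever*
$$n\sigma^2\rho\ge C\sqrt{\log n}.\tag{3}$$

*(i) If $X$ is fixed and $L$-regular, then $d_{2,\infty}(\check X/\sqrt\rho,X)\le Cr_n$ with probability at least $1-C/n$.*

*(ii) If the rows of $X$ are i.i.d. from $F$, then with probability at least $1-C/n$ we have $\check\rho>0$ and*
$$d_{2,\infty}\Big(\frac{\check X}{\sqrt{\check\rho}},\frac X{\sqrt\mu}\Big)\le C\sqrt{\frac{\log n}{n\sigma^4\rho^2}}.$$

The hypothesis in [15] is $n\rho=\omega(\log n)$. For large $n$ it implies (3) for every fixed $\varepsilon>0$, and indeed for all $\varepsilon\ge1/\sqrt{\log n}$. So (ii) gives their theorem with a better rate. If $\varepsilon$ is allowed to vanish arbitrarily fast, then (3) is necessary, up to its constant, just for the estimator to be defined with probability $1-O(1/n)$.

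**Proposition 3.** *In the setting of (ii), there is $c>0$ such that, for large $n$, the conditions $\varepsilon\le1$ and $n\sigma^2\rho\le c\sqrt{\log n}$ imply $\mathbb P(\check\rho\le0)\ge cn^{-1/2}$.*

Together, Theorems 1 and 2 close the logarithmic gap left in [15].

**Corollary 4.** *For fixed $L\ge L_0$, all $\varepsilon\le1$ and large $n$, we have $\mathfrak R_n(\mathcal X_L,\varepsilon)\asymp\min\{1,r_n\}$.*

### 3.3 Consequences for Topological Inference

Persistence diagrams are invariant under orthogonal maps. Their bottleneck distance is at most the Hausdorff distance between the point clouds [9]. Hence the bound in Theorem 2(ii) also holds for the bottleneck distance between the diagrams of $\check X/\sqrt{\check\rho}$ and $X^\circ/\sqrt\mu$. When $q=0$, the diagrams of $X^\circ$ and $X$ coincide.

## 4 Conclusion

Uniform recovery under edgeFlip rests on one observation. Once coordinate $i$ is deleted, a leading eigenvector $u$ lies within distance $|u_i|$ of a $d$-dimensional space that is independent of row $i$. Hoeffding's inequality then gives the optimal rate for bounded $\varepsilon$. When $\varepsilon\to\infty$ and $\rho\to0$, the noise has small variance, and we do not claim that the upper bound is sharp.

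# Appendix

## A Spectral Alignment

**Fact 5.** *If $X$ is $L$-regular, then $XJX^\top$ has $p$ positive and $q$ negative eigenvalues, all with modulus in $[n/L,Ln]$. Moreover, $\|X^\circ\|_{2,\infty}\le L^{3/2}$.*

*Proof.* Write $XJX^\top=U\Lambda U^\top$ and $X=UT$. The singular values of $T$ are those of $X$, so they lie in $[\sqrt{n/L},\sqrt{Ln}]$. The claims follow from $\Lambda=TJT^\top$ and $X^\circ=XT^{-1}|\Lambda|^{1/2}$. ∎

The next lemma reduces the embedding error to the coordinates of the vectors $E\hat u_k$.

**Lemma 6.** *Let $P=U\Lambda U^\top$ be a rank-$d$ spectral decomposition with $\operatorname{sgn}\Lambda=J$ and $\min_j|\lambda_j|\ge\gamma$. Let $B=P+E$ be symmetric, with $\|E\|\le\kappa\le\gamma/3$. Then the leading eigenpairs $(\hat\lambda_k,\hat u_k)$ of $B$ satisfy $|\hat\lambda_k|\ge2\gamma/3$, and for some $O\in\mathbb O$,*
$$\big\|\hat U|\hat\Lambda|^{1/2}-U|\Lambda|^{1/2}O\big\|_{2,\infty}\lesssim\frac\kappa\gamma\big\|U|\Lambda|^{1/2}\big\|_{2,\infty}+\frac{\max_k\|E\hat u_k\|_\infty}{\sqrt\gamma}.$$
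*The constant depends only on $d$.*

*Proof.* Weyl's inequality gives $|\hat\lambda_k|\ge2\gamma/3$ and $\operatorname{sgn}\hat\Lambda=J$. Set
$$H=U^\top\hat U,\qquad N=\Lambda H\hat\Lambda^{-1},\qquad M=|\Lambda|^{-1/2}N|\hat\Lambda|^{1/2},\qquad R=E\hat U\hat\Lambda^{-1}.$$
The eigenvalue equation reads $\hat U=UN+R$, so
$$\hat U|\hat\Lambda|^{1/2}=U|\Lambda|^{1/2}M+R|\hat\Lambda|^{1/2}.$$
The last summand gives the second term of the bound. It remains to approximate $M$ by an element of $\mathbb O$.

We have $\|\hat U-UN\|=\|R\|\le\delta:=3\kappa/(2\gamma)$. Hence the singular values of $N$ are within $\delta$ of $1$, and $\|H-N\|\le\delta$. With $s=\lambda_j/\hat\lambda_k$,
$$N_{jk}=sH_{jk},\qquad M_{jk}=\operatorname{sgn}(s)\sqrt{|s|}\,H_{jk}.$$
In the two diagonal blocks $s>0$, so $M_{jk}$ lies between $H_{jk}$ and $N_{jk}$. In the other blocks $s<0$, so $|H_{jk}|+|N_{jk}|\le\delta$, and the geometric mean $|M_{jk}|$ is also at most $\delta$.

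Thus $M$ and $N$ are both entrywise within $\delta$ of the block-diagonal part $N_0$ of $N$. In particular, the singular values of $N_0$ are within $(d+1)\delta$ of $1$. Replacing them by $1$ in each block gives $O\in\mathbb O$ with $\|M-O\|\le(2d+1)\delta$. ∎

## B An Auxiliary Result

Let $B=P+E$ with $P,E$ symmetric $n\times n$ matrices, $n>d$. For an index $i$, a prime denotes deletion of coordinate $i$ from a vector, or of row and column $i$ from a matrix. Let $b_i=(Ee_i)'$, and let $\Pi_i$ be the orthogonal projection onto the span of the $d$ leading eigenvectors of $B'$.

**Lemma 7.** *Suppose $\operatorname{rank}P\le d$ and $\max\{\|E\|,\|B\|_{2,\infty}\}\le\kappa$. If $Bu=\lambda u$ with $\|u\|=1$ and $|\lambda|\ge2\kappa>0$, then*
$$|(Eu)_i|\le2\Big(\|\Pi_ib_i\|+|E_{ii}|+\frac\kappa{|\lambda|}\|P\|_{2,\infty}\Big).$$

*Proof.* Deleting row $i$ of the eigenvalue equation gives
$$(\lambda-B')u'=u_i\,(Be_i)'.$$
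The right side has norm at most $\kappa|u_i|$. By Weyl's inequality, $B'=P'+E'$ has norm at most $\kappa$ on the range of $I-\Pi_i$. On that invariant space, $\lambda-B'$ therefore stretches every vector by at least $\kappa$. It follows that
$$\|(I-\Pi_i)u'\|\le|u_i|.$$
Now $(Eu)_i=b_i^\top\Pi_iu'+E_{ii}u_i+b_i^\top(I-\Pi_i)u'$ and $\|b_i\|\le\kappa$, so
$$|(Eu)_i|\le\|\Pi_ib_i\|+|E_{ii}|+\kappa|u_i|.$$
Finally, $\lambda u_i=(Pu)_i+(Eu)_i$ gives $\kappa|u_i|\le\frac\kappa{|\lambda|}\|P\|_{2,\infty}+\frac12|(Eu)_i|$. Substitute and rearrange. ∎

## C Proofs

We use twice the following consequence of $\log x\le x-1$:
$$\mathrm{KL}\big(\operatorname{Ber}(\theta')\,\|\,\operatorname{Ber}(\theta)\big)\le\frac{(\theta'-\theta)^2}{\theta(1-\theta)}.\tag{4}$$

### C.1 Proof of Theorem 1

We ① reduce to edgeFlip, ② construct $n$ separated hypotheses, and ③ apply Fano's inequality.

**Step ①.** For any $\varepsilon$-private channel $(Q_0,Q_1)$, the measures
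$$S_x=\frac{e^\varepsilon Q_x-Q_{1-x}}{e^\varepsilon-1},\qquad x\in\{0,1\},$$
are probability measures, and $Q_x=(1-\pi)S_x+\pi S_{1-x}$. Every mechanism can thus be simulated from $Z$. It suffices to consider randomized estimators based on $Z$.

**Step ②.** Let the rows of $X^{(0)}$ cycle through the basis
$$\tfrac12e_1,\quad\tfrac12e_1+\tfrac14e_2,\quad\dots,\quad\tfrac12e_1+\tfrac14e_d.$$
All $J$-inner products of these vectors lie in $[3/16,5/16]$. Put $h=\frac14\min\{1,\sqrt{\pi+t}\,r_n\}$. For $1\le k\le n$, obtain $X^{(k)}$ by multiplying row $k$ by $1+h$. Each basis vector occurs at least $n/(2d)$ times in $X^{(0)}$, so all these matrices lie in $\mathcal X_{L_0}$ for some $L_0=L_0(d)$.

For $L_0$-regular $X$ and $Y$, Fact 5 bounds every entry of $XJX^\top-YJY^\top$ in modulus by $2L_0^{3/2}d_{2,\infty}(X,Y)$. For $X^{(k)}$ and $X^{(l)}$ with $k\ne l$, the entry $(k,j)$ is at least $3h/16$ whenever $j\notin\{k,l\}$. Hence $d_{2,\infty}(X^{(k)},X^{(l)})\gtrsim h$.

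**Step ③.** Let $\mathbb P_k$ be the law of $Z$ under $X^{(k)}$. By (2), passing from $\mathbb P_0$ to $\mathbb P_k$ changes $n-1$ Bernoulli parameters. Each starts in $[\frac3{16}(\pi+t),\frac12]$ and moves by at most $5th/16$. By (4),
$$\mathrm{KL}(\mathbb P_k\|\mathbb P_0)\le\frac{2nt^2h^2}{\pi+t}\le\frac{\log n}8.$$
By Fano's inequality, any guess of a uniformly random $k$ is wrong with probability at least $1-\frac18-\frac{\log2}{\log n}\ge\frac12$. Apply this to the hypothesis nearest to the estimate. By Step ②, the risk is $\gtrsim h$. ∎

### C.2 Proof of Theorem 2

We ① bound the noise, ② apply Lemmas 6 and 7 to obtain (i), and ③ deduce (ii). By enlarging $C$, we may assume that $n$ is large.

**Step ①.** Fix an $L$-regular $X$, and set
$$B=Z-\pi\mathbf 1\mathbf 1^\top,\qquad P=tXJX^\top,\qquad E=B-P.$$
By (2), the entries of $E$ above the diagonal are independent centered Bernoulli variables. Its diagonal is deterministic, with $|E_{ii}|\le1$.

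For a unit vector $x$, Hoeffding's inequality gives $|\sum_{i\ne j}x_ix_jE_{ij}|\le2\sqrt n$ except with probability $2e^{-4n}$. The sphere has a $\frac14$-net of at most $9^n$ points, and the norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. So $\|E\|\le4\sqrt n+1$ except with probability $2e^{-n}$. Since $|B_{ij}|\le1$, the inequality
$$\max\{\|E\|,\|B\|_{2,\infty}\}\le\kappa\tag{5}$$
then holds with $\kappa=5\sqrt n$.

For each $i$, the vector $b_i$ is independent of the minor $B'$. Condition on $B'$. By Hoeffding's inequality, the inner product of $b_i$ with any one of the $d$ leading eigenvectors exceeds $\sqrt{\log n}$ in modulus with probability at most $2n^{-2}$. Thus, except with probability $2d/n$,
$$\max_i\|\Pi_ib_i\|\le\sqrt{d\log n}.\tag{6}$$

**Step ②.** Suppose that (5) and (6) hold, with $\kappa\lesssim\sqrt n$ and $nt\ge3L\kappa$. By Fact 5, Lemma 6 applies with $\gamma=nt/L$. In particular, $|\hat\lambda_k|\ge2\gamma/3\ge2\kappa$. Since $\|P\|_{2,\infty}\le Lt\sqrt n$, Lemma 7 gives
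$$\|E\hat u_k\|_\infty\lesssim\sqrt{\log n}+1+\frac{\sqrt n\cdot t\sqrt n}{nt}\lesssim\sqrt{\log n}.$$
In the notation of Lemma 6, $\check X/\sqrt\rho=\hat U|\hat\Lambda|^{1/2}/\sqrt t$ and $X^\circ=U|\Lambda|^{1/2}/\sqrt t$. Dividing its conclusion by $\sqrt t$, we obtain
$$d_{2,\infty}(\check X/\sqrt\rho,X)\lesssim\frac{\sqrt n}{nt}\|X^\circ\|_{2,\infty}+\frac{\sqrt{\log n}}{t\sqrt n}\lesssim r_n.$$

With $\kappa=5\sqrt n$, this proves (i) whenever $nt^2\ge225L^2$. In the remaining range, the bound (1) is at least of order $\log n$ and exceeds the loss of the zero estimator. Appendix D proves (i) in that range too.

**Step ③.** Let the rows be i.i.d. from $F$, with average $\bar X$. Apply Hoeffding's inequality to the entries of $X^\top X/n$ and $\bar X$, and, given $X$, to $\sum_{i<j}E_{ij}$. With probability $1-O(1/n)$, the matrix $X$ is $L$-regular for some $L=L(F)$, and
$$\frac{\check\rho}\rho=\bar X^\top J\bar X+O\Big(\frac1n\Big)+\frac{\sum_{i<j}E_{ij}}{t\binom n2}=\mu+O\Big(\sqrt{\frac{\log n}n}+\frac{\sqrt{\log n}}{nt}\Big).$$
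The error is $O(r_n)$. By (3), it is also at most $\mu/2$ when $C$ and $n$ are large. So $\check\rho>0$, and $\alpha=\sqrt{\rho/\check\rho}$ satisfies $\alpha\lesssim1$ and $|\alpha-\mu^{-1/2}|\lesssim r_n$. Applying (i) conditionally on $X$,
$$d_{2,\infty}\Big(\frac{\check X}{\sqrt{\check\rho}},\frac X{\sqrt\mu}\Big)\le\alpha\,d_{2,\infty}\Big(\frac{\check X}{\sqrt\rho},X\Big)+|\alpha-\mu^{-1/2}|\,\|X^\circ\|_{2,\infty}\lesssim r_n.\qquad∎$$

### C.3 Proof of Proposition 3

Let $\mathbb P_X$ be the law of $Z$ given $X$, and let $\mathbb Q$ be the Erdős–Rényi law with edge probability $\pi$. The event $\mathcal E=\{\check\rho\le0\}$ says that $Z$ has at most $\pi\binom n2$ edges. Since $\varepsilon\le1$, all edge probabilities under both laws lie in $[1/4,3/4]$.

The central limit theorem gives $\mathbb Q(\mathcal E)\ge1/3$ for large $n$. By data processing and (4),
$$\tfrac13\log\frac1{\mathbb P_X(\mathcal E)}\le\log2+\mathrm{KL}(\mathbb Q\|\mathbb P_X)\le\log2+O(n^2t^2),$$
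uniformly in $X$. Take $c$ small and average over $X$. ∎

### C.4 Proof of Corollary 4

The lower bound is Theorem 1. For the upper bound, use the zero estimator if $r_n>1$. Otherwise (3) holds for large $n$. In that case output $\check X/\sqrt\rho$, replacing it by zero if some row has norm above $L^{3/2}+C$. No replacement occurs on the event of Theorem 2(i), and the loss is always bounded. The risk is therefore $O(r_n+1/n)=O(r_n)$. ∎

## D Weak Signals

This appendix is needed only when $nt^2<225L^2$. There may then be no spectral gap, so we show that the rows of the embedding are themselves small enough. We use two general concentration inequalities.

**(LR)** [13, Theorem 5.2]. Let $Z$ be the adjacency matrix of a graph whose edges are independent, each with probability at most $m/n$, where $m\ge\log n$. Then $\|Z-\mathbb EZ\|\lesssim\sqrt m$ with probability at least $1-1/n$.

**(HW)** [2, Theorem 2.3, for bounded independent coordinates]. Let $b$ have independent centered coordinates in $[-2,2]$, with variances at most $\nu$. For a fixed real matrix $T$ and $s\ge1$, with probability at least $1-2e^{-s}$,
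$$|b^\top Tb-\mathbb E\,b^\top Tb|\lesssim\sqrt{\nu s}\,\|T\|_F+s\|T\|.$$

**Lemma 8.** *Let $\beta\ge1$, $0<v\le1$, $n\ge3$ and $K=\sqrt{nv}$. Let $B$ be symmetric, with independent entries in $[-1,1]$ on and above the diagonal. Suppose that*
$$|\mathbb EB_{ij}|+|\operatorname{Var}B_{ij}-v|\le\beta\sqrt{v/n}\qquad(i\ne j).$$
*With probability $1-O(1/n)$, every unit eigenvector $u$ with eigenvalue $|\lambda|\le\beta K$ satisfies $\|u\|_\infty^2\lesssim(\log n)/K^2$. The constants depend only on $\beta$.*

*Proof.* Let $\eta_0=D(\log n)/K$, where $D=D(\beta)\ge1$ will be chosen below. If $\eta_0\ge K$ the claim is trivial, so assume $\eta_0<K$. Consider $z$ in the rectangle $|\operatorname{Re}z|\le\beta K$, $\eta:=\operatorname{Im}z\in[\eta_0,K]$, and put
$$G=(B-z)^{-1},\qquad w=z+v\operatorname{tr}G,\qquad g=K\max_i|G_{ii}|.$$
Take a rectangular grid of $O(n^5)$ points, with mesh at most $n^{-2}$, that includes the corners. The function $g$ is Lipschitz with constant $K/\eta_0^2\le n^{3/2}$, so it changes by at most $1$ over one mesh length.

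Fix $i$ and a grid point. Let $a=(Be_i)'$ and $G'=(B'-z)^{-1}$. Block inversion gives
$$\frac1{G_{ii}}=B_{ii}-z-a^\top G'a,\qquad\operatorname{tr}G-\operatorname{tr}G'=G_{ii}\big(1+a^\top(G')^2a\big).$$
Since $|\operatorname{Im}(1/G_{ii})|=\eta(1+\|G'a\|^2)$, the two traces differ by at most $1/\eta$. Consequently,
$$\|G'\|_F^2=\frac{\operatorname{Im}\operatorname{tr}G'}\eta\le\frac{ng}{K\eta}+\frac1{\eta^2}.$$

Condition on $B'$ and write $a=\mathbb Ea+b$. We have $\|\mathbb Ea\|\le\beta$ and $\|G'\|\le1/\eta$. By Hoeffding's inequality, the terms of $a^\top G'a$ involving $\mathbb Ea$ are $O(\sqrt{\log n}/\eta)$, except with probability $O(n^{-7})$. By Cauchy–Schwarz, the conditional mean of $b^\top G'b$ is within $\beta\sqrt v\,\|G'\|_F$ of $v\operatorname{tr}G'$.

The coordinates of $b$ have variance at most $(1+\beta)v$, because $K\ge1$. Apply (HW) with $s=7\log n$ to the real and imaginary parts of $G'$. A union bound shows that, with probability $1-O(1/n)$, for all $i$ and all grid points,
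$$\Big|w+\frac1{G_{ii}}\Big|\lesssim1+\sqrt{v\log n}\,\|G'\|_F+\frac{\log n}\eta\lesssim K\sqrt{\frac{g+1}D}.$$
The constants here do not depend on $D$. Multiplying by $|G_{ii}|\le g/K$, we can therefore choose $D$ so that, at every grid point,
$$g\le9\beta+1\quad\Longrightarrow\quad|1+wG_{ii}|\le\tfrac12\ \text{ for all }i.$$

Averaging the last inequality over $i$ gives $|1+w(w-z)/K^2|\le\frac12$. Since $|z|\le2\beta K$, this forces $|w|\ge K/(6\beta)$. Then $|G_{ii}|\le3/(2|w|)\le9\beta/K$. So at every grid point, $g\le9\beta+1$ implies $g\le9\beta$.

On the top side of the rectangle, $g\le1$. Descending one grid step at a time, we get $g\le9\beta$ on the whole grid, and hence $g\le9\beta+1$ on the bottom side. By the spectral theorem,
$$u_i^2\le\eta_0\operatorname{Im}G_{ii}(\lambda+\mathrm i\eta_0)\le\frac{(9\beta+1)D\log n}{K^2}.\qquad∎$$

**Completion of the proof of Theorem 2(i).** Keep the notation of C.2, and put $v=\pi(1-\pi)$ and $K=\sqrt{nv}$. The edge probabilities of $Z$ are at most $2v+Lt$, and $\|B\|_{2,\infty}\le\|E\|+L\sqrt{nt}$. By (LR), inequality (5) holds with probability at least $1-1/n$ for
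$$\kappa=C_1\sqrt{K^2+nt+\log n}\lesssim\sqrt n,$$
where $C_1$ depends only on $L$. If $nt\ge3L\kappa$, Step ② applies unchanged.

Otherwise $(nt)^2\le9L^2C_1^2(K^2+nt+\log n)$. By (3) with $C$ large, the last two terms can be absorbed into the left side. Hence
$$nt\lesssim K,\qquad\kappa\lesssim K,\qquad\|B\|\le Lnt+\kappa\lesssim K.$$
For $i\ne j$, both $|\mathbb EB_{ij}|$ and $|\operatorname{Var}B_{ij}-v|$ are at most $Lt\lesssim\sqrt{v/n}$. Lemma 8 therefore applies to all eigenvectors of $B$, with $\beta$ depending only on $L$. With probability $1-O(1/n)$,
$$\|\check X/\sqrt\rho\|_{2,\infty}^2\le\frac{d\,\|B\|}t\max_k\|\hat u_k\|_\infty^2\lesssim\frac{\log n}{tK}\lesssim\frac{\log n}{nt^2}=r_n^2.$$
Finally, $\|X^\circ\|_{2,\infty}\lesssim1\lesssim r_n$, because $nt^2<225L^2$. The triangle inequality gives $d_{2,\infty}(\check X/\sqrt\rho,X)\lesssim r_n$. ∎
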